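\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bfr}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Equivalence between Random Stopping Times for Several Interacting Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single decision, mixed and randomized stopping times are equivalent.
We consider finitely many stopping decisions that interact through a real-valued function $u$ of the set of decisions taken.
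We ask when every vector of randomized stopping times can be implemented by a lottery over vectors of pure stopping times
that correlates the decisions as well as one could with knowledge of the future.
The answer is that $u$ must be \emph{nested}: it reduces to a function of one decision by repeatedly merging a group of decisions
on which it is supermodular up to a change of signs, and which affects the other decisions only through its first stop.
This condition is sufficient for every filtration that satisfies the usual conditions.
It is necessary whenever independent information arrives in every time interval, as in the Brownian case.
In the same sense it characterizes the functions $u$ for which all multiple stopping problems have the value of their singular control relaxation,
split into single stopping problems by means of prices,
and (for adapted c\`adl\`ag rewards) satisfy a dual formula with one martingale per decision.
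We deduce a version of Kuhn's Theorem for parallel stopping games in which the decisions of each player have a nested interaction
and are not observed by the opponent.
\end{abstract}

\newpage

\section{Introduction}

A decision maker who stops at random can be described in two ways.
He may draw a pure stopping time from a lottery, which gives a \emph{mixed} stopping time (Aumann, 1964; Baxter and Chacon, 1977).
Or he may specify the probability of having stopped by each time $t$, which gives an adapted nondecreasing process called a \emph{randomized} stopping time
(see, e.g., Touzi and Vieille, 2002).
The two descriptions are equivalent.
This analogue of the theorem of Kuhn (1953) is proved by Solan, Tsirelson, and Vieille (2012) in discrete time
and by Shmaya and Solan (2014) in continuous time.

The equivalence matters because it turns optimal stopping into a linear program.
This linear structure is closely tied to the connection between stopping and singular control (Karatzas and Shreve, 1984)
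and to the martingale dual that is used to price American options (Davis and Karatzas, 1994; Rogers, 2002; Haugh and Kogan, 2004).

Many decision makers control several stopping times.
A firm may hold $n$ irreversible investment options, and its profit is then a function $u(S)$ of the set $S$ of options that it has exercised.
Such problems are solved by a recursion over the decisions already taken (Kobylanski, Quenez, and Rouy-Mironescu, 2011),
which here involves one stopping problem for each set $S$.
It is tempting to describe the firm instead by $n$ randomized stopping times, one for each option.
This description omits the correlation between the decisions.
The best correlation, however, depends on exercise probabilities that are revealed only later, and by then some decisions cannot be undone.
For which functions $u$ can the best correlation nevertheless always be achieved?

Some partial answers are available.
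If $u$ is supermodular, one uniform random variable can drive all the decisions; this follows from Lov\'asz (1983).
For a different extension of stopping times, to a partially ordered time set,
Dalang, Trotter, and de Werra (1988) related the equivalence to perfect graphs.
In computer science, questions of this kind are studied under the name of lossless online rounding.
Such rounding is impossible in general for bipartite matchings (Devanur, Jain, and Kleinberg, 2013),
and Buchbinder, Naor, and Wajc (2021) give sufficient conditions for it.
The closest result that we know is due to Milans and Wigal (2017), who characterize the graphs on which arriving tokens can be colored online
with the optimal number of colors.
If a color is read as an outcome of the lottery, this is a discrete version of our question for decisions that interact only by excluding one another in pairs.
Their graphs are obtained from bipartite graphs by duplicating vertices, and the two ingredients of our condition are analogous to these two.
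A general function $u$ has interactions of every order, which later decisions can switch on or off, and is not described by a graph.

In this paper we answer the question for every real-valued function $u$, and more generally for every family of such functions.
We define the class of \emph{nested} interactions.
If the interaction is nested, the best correlation can be achieved at all times simultaneously,
under every filtration that satisfies the usual conditions (Theorem~\ref{th:suff}).
If it is not nested, and independent information arrives in every time interval,
then for some vector of randomized stopping times the best correlation cannot be achieved even at the terminal time alone (Theorem~\ref{th:nec}).
The class contains the supermodular functions and the unit-demand functions, together with certain hierarchical combinations of the two.
It does not contain the function $\min\{|S|,2\}$ of three decisions, so the gross substitutes condition of Kelso and Crawford (1982) is not enough.

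The same condition marks the limit of the methods mentioned above (Theorem~\ref{th:value}).
For nested $u$, the multiple stopping problem has the value of a concave singular control problem,
and its value can be computed from $n$ single stopping problems or, for adapted c\`adl\`ag rewards, from $n$ martingales.
For every other $u$, all three formulas fail for some continuous rewards in the Brownian filtration.
Throughout, the horizon and the number of decisions are finite and $u$ takes finite values.
We do not treat hard constraints, so the theorem of Milans and Wigal is not a special case of ours.

Section~\ref{section:definitions} introduces stopping plans and nested interactions.
Section~\ref{section:equivalent} contains the characterization and its proof.
We apply it to stopping problems in Section~\ref{section:problems} and to stopping games in Section~\ref{section:games}.

\section{Pure and Random Stopping Plans}
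\label{section:definitions}

Fix $T>0$, a complete probability space $(\Omega,\calF,P)$, and a filtration $(\calF_t)_{t\in[0,T]}$ that satisfies the usual conditions:
it is right continuous and $\calF_0$ contains the null sets.
The interval $I=[0,1]$ carries the Borel $\sigma$-algebra $\calB$ and the Lebesgue measure $\lambda$.
The set of decisions is a finite set $N$ with $n\ge1$ elements.
Stopping times take values in $[0,T]\cup\{\infty\}$, where $\infty$ means that the decision is never taken.

\subsection{On Stopping Plans}

\begin{definition}
A \emph{pure plan} is a vector $(\tau^i)_{i\in N}$ of stopping times.
A \emph{mixed plan} is a vector $\mu=(\mu^i)_{i\in N}$ of functions $\mu^i:\Omega\times I\to[0,T]\cup\{\infty\}$
such that $\{\mu^i\le t\}\in\calF_t\otimes\calB$ for every $t\in[0,T]$.
A \emph{randomized plan} is an adapted $[0,1]^N$-valued process $\rho=(\rho_t)_{t\in[0,T]}$ with right-continuous nondecreasing paths.
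\end{definition}

When $n=1$ we speak of mixed and randomized stopping times.
For a pure or mixed plan, $S_t$ denotes the random set of decisions that have been taken by time $t$.
We regard $\rmd\rho^i$ as a measure on $[0,T]$ with mass $\rho^i_0$ at $0$.

\begin{definition}
A mixed plan $\mu$ and a randomized plan $\rho$ are \emph{equivalent} if, for almost every $\omega$,
\[ \lambda(\{r\colon \mu^i(\omega,r)\le t\})=\rho^i_t(\omega),\qquad \forall i\in N,\ \forall t\in[0,T]. \]
\end{definition}

This is the equivalence of Shmaya and Solan (2014), applied to each decision separately.
By Fubini's Theorem every mixed plan is equivalent to a randomized plan.
Conversely, their construction
\begin{equation}\label{eq:quantile}
\mu^i(\omega,r):=\inf\{t\in[0,T]\colon \rho^i_t(\omega)\ge r\},\qquad \inf\emptyset=\infty,
\end{equation}
gives a mixed plan that is equivalent to $\rho$, because $\{\mu^i\le t\}=\{\rho^i_t\ge r\}$.

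Our negative results require that there be something to learn.

\begin{definition}
The filtration is \emph{rich} if for all $0\le s<t\le T$ there is an event in $\calF_t$ that is independent of $\calF_s$ and has probability in $(0,1)$.
\end{definition}

The filtrations of a Brownian motion and of a Poisson process are rich.

\subsection{On Interactions}

An \emph{interaction} is a function $u:2^N\to\bfr$.
A random subset $S$ of $N$ has \emph{marginals} $x\in[0,1]^N$ if each $i$ belongs to $S$ with probability $x_i$.
The \emph{concave closure} of $u$ is
\[ \widehat u(x):=\max\{\E[u(S)]\colon S\text{ has marginals }x\}. \]
For $p\in\bfr^N$ write $p(S):=\sum_{i\in S}p_i$ and $u^*(p):=\max_{S\subseteq N}\,(u(S)-p(S))$.

\begin{lemma}\label{le:dual}
For every $x\in[0,1]^N$ we have $\widehat u(x)=\min_{p}\,(p\cdot x+u^*(p))$.
The minimum is attained in the box $\prod_i[a_i,b_i]$, where $a_i$ and $b_i$ are the smallest and the largest value of
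$u(B\cup\{i\})-u(B)$ over $B\subseteq N\setminus\{i\}$.
\end{lemma}

\begin{proof}
The formula is linear programming duality.
If $p_i>b_i$, lowering $p_i$ to $b_i$ leaves $u^*(p)$ unchanged and does not raise $p\cdot x$.
If $p_i<a_i$, raising $p_i$ to $a_i$ lowers $u^*(p)$ by $a_i-p_i$ and raises $p\cdot x$ by at most this amount.
\end{proof}

If $\mu$ is equivalent to $\rho$, then $\int_I u(S_t(\omega,r))\,\rmd r\le\widehat u(\rho_t(\omega))$.
The right-hand side is what one could obtain by choosing the correlation with knowledge of $\omega$, $t$, and $u$.
To allow for interactions that vary with time and with the state, we fix a nonempty family $\calU$ of interactions.

\begin{definition}
A mixed plan $\mu$ is a \emph{lossless version} of a randomized plan $\rho$ if it is equivalent to $\rho$ and, for almost every $\omega$,
\begin{equation}\label{eq:lossless}
\int_I u(S_t(\omega,r))\,\rmd r=\widehat u(\rho_t(\omega)),\qquad\forall t\in[0,T],\ \forall u\in\calU.
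\end{equation}
\end{definition}

\begin{example}\label{ex:two}
Let $n=3$ and $u(S)=\min\{|S|,2\}$.
Let $\rho_t=(\frac12,\frac12,\frac12)$ for $t<T$.
At time $T$ a uniformly distributed index, independent of $\calF_0$, is revealed, and the corresponding coordinate of $\rho$ jumps to $1$.
Then $\widehat u(\rho_T)=2$.
Under an equivalent mixed plan, $\E[u(S_T)]$ equals $2$ minus the probability that $S_T=N$.
This probability is one third of the expected number of pairs in $S_0$, which is at least $\E|S_0|-1=\frac12$.
Hence $\E[u(S_T)]\le\frac{11}{6}$.
\end{example}

\subsection{On Nested Interactions}

For distinct $i,j\in N$ and $B\subseteq N\setminus\{i,j\}$ set
\[ \Delta_{ij}u(B):=u(B\cup\{i,j\})-u(B\cup\{i\})-u(B\cup\{j\})+u(B). \]

\begin{definition}
Let $M\subseteq N$ be nonempty.
\begin{enumerate}[(a)]
\item $M$ is \emph{two-sided} if there are signs $\chi_i\in\{-1,1\}$, $i\in M$, such that
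\[ \chi_i\chi_j\,\Delta_{ij}u(B)\ge0 \]
for all $u\in\calU$, all distinct $i,j\in M$, and all $B\subseteq N\setminus\{i,j\}$.
\item $M$ is a \emph{block} if every $u\in\calU$ can be written, for some functions $g$ and $g'$, as
\begin{equation}\label{eq:block}
u(S)=g\bigl(S\setminus M,\one_{\{S\cap M\ne\emptyset\}}\bigr)+g'(S\cap M).
\end{equation}
\end{enumerate}
\end{definition}

A two-sided set splits into two groups, one of which may be empty, with complements inside each group and substitutes across the groups.
A block matters to the remaining decisions only through whether one of its decisions has been taken.
The singletons and $N$ are always blocks.

\begin{definition}
The family $\calU$ is \emph{nested} if $n=1$, or if there are a two-sided block $M$ with $|M|\ge2$ and an element $m\in M$
such that the restrictions of the functions in $\calU$ to the subsets of $(N\setminus M)\cup\{m\}$ form a nested family.
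An interaction $u$ is nested if $\{u\}$ is nested.
\end{definition}

The blocks can be read off from an expansion of the interactions.
The functions $e_H(S):=\one_{\{S\cap H=\emptyset\}}$, $H\subseteq N$, form a basis of the space of interactions; write $u=\sum_Hc_H(u)\,e_H$.
Call $H$ a \emph{link} if $|H|\ge2$ and $c_H(u)\ne0$ for some $u\in\calU$.
Two sets \emph{overlap} if they intersect and neither contains the other.

\begin{lemma}\label{le:links}
A nonempty set $M$ is a block if and only if it overlaps no link.
\end{lemma}

\begin{proof}
The functions that can appear as the first term of \eqref{eq:block} form the span of the $e_H$ with $H\cap M=\emptyset$ or $H\supseteq M$.
Those that can appear as the second term form the span of the $e_H$ with $H\subseteq M$.
Thus \eqref{eq:block} holds if and only if $c_H(u)=0$ for every $H$ that overlaps $M$, and every such $H$ has at least two elements.
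\end{proof}

\begin{example}
\begin{enumerate}[(a)]
\item If $N$ is two-sided, then $\calU$ is nested. This covers the family of all supermodular functions.
\item Let $u(S)=\sum_{H\in\mathcal L}\alpha_H\one_{\{S\cap H\ne\emptyset\}}$, where $\alpha_H\ge0$ and no two sets in $\mathcal L$ overlap.
We may assume that $N\in\mathcal L$.
Take a minimal set among the members of $\mathcal L$ with at least two elements.
Any two of its elements form a two-sided block, and the restriction of $u$ has the same form as $u$.
Hence $u$ is nested.
This covers the unit-demand functions $u(S)=\max_{i\in S}\alpha_i$, with $\alpha_i\ge0$ and $u(\emptyset)=0$.
\item Let $u(S)=\one_{\{S\cap M\ne\emptyset\}}f(S\setminus M)$, where $f$ is nonnegative, nondecreasing, and supermodular:
any one of the decisions in $M$ opens a market for a set of complementary products.
Merging the elements of $M$ two at a time leaves a supermodular function, so $u$ is nested.
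\item In Example~\ref{ex:two} every pair is a link, so $N$ is the only block with at least two elements.
It is not two-sided, so $u$ is not nested.
\end{enumerate}
\end{example}

\section{Equivalence between Stopping Plans}
\label{section:equivalent}

The following two theorems are our main result.

\begin{theorem}\label{th:suff}
If $\calU$ is nested, then every randomized plan has a lossless version.
\end{theorem}

\begin{theorem}\label{th:nec}
Suppose that the filtration is rich and that $\calU$ is not nested.
Then there is a randomized plan $\rho^*$ with values in $\{0,\frac12,1\}^N$ that has no lossless version.
Moreover, for every mixed plan that is equivalent to $\rho^*$ there is $u\in\calU$ with $\E[u(S_T)]<\E[\widehat u(\rho^*_T)]$.
\end{theorem}

\subsection{Proof of Theorem \ref{th:suff}}

We treat a block as a single decision, and choose what to do inside the block only at the moment when this decision is taken.
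The first lemma allows us to postpone the choice.

\begin{lemma}\label{le:transfer}
Let $\theta$ and $\tau$ be mixed stopping times that are equivalent to the same randomized stopping time.
There is a measurable function $Y:\Omega\times I\times I\to I$ with the following properties.
\begin{enumerate}[(a)]
\item For every $t\in[0,T]$, the function $Y(\omega,r,r')\one_{\{\tau(\omega,r)\le t\}}$ is $(\calF_t\otimes\calB\otimes\calB)$-measurable.
\item For almost every $\omega$, the variable $Y(\omega,\cdot,\cdot)$ is uniformly distributed, and
$\theta(\omega,Y(\omega,r,r'))=\tau(\omega,r)$ for almost every $(r,r')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For rational $q\in I$ set $A^q_t(\omega):=\lambda(\{y\le q\colon\theta(\omega,y)\le t\})$.
These processes are adapted, right continuous, and nondecreasing, and $\rmd A^q\le\rmd A^1$.
When one such process is pathwise absolutely continuous with respect to another, the density can be chosen optional
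(Jacod and Shiryaev, 2003, Proposition I.3.13; at time $0$ take the ratio of the initial values).
So there are optional processes $F^q$ such that, almost surely,
\[ A^q_t=\int_{[0,t]}F^q_s\,\rmd A^1_s,\qquad\forall t\in[0,T]. \]
Set $F^q_\infty:=(q-A^q_T)/(1-A^1_T)$, with $0/0=0$, and define
\[ Y(\omega,r,r'):=\inf\{q\in I\text{ rational}\colon F^q_{\tau(\omega,r)}(\omega)>r'\},\qquad\inf\emptyset=1. \]
Property (a) holds because optional processes are progressively measurable.

Fix $\omega$ outside a null set, and let $y$ be uniformly distributed on $I$.
Let $\kappa_t$ be a regular conditional distribution of $y$ given $\theta(\omega,y)=t$.
For almost every $t$ with respect to the law of $\theta(\omega,y)$, we have $F^q_t(\omega)=\kappa_t([0,q])$ for all rational $q$.
For such $t$ the map $r'\mapsto\inf\{q\colon F^q_t(\omega)>r'\}$ has law $\kappa_t$.
Since $\tau(\omega,\cdot)$ and $\theta(\omega,\cdot)$ have the same law, the pair $(\tau,Y)$ has the same law as $(\theta(\omega,y),y)$.
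This gives (b).
\end{proof}

Now let $M$ be a two-sided block with signs $\chi$, let $m\in M$, and set $N':=(N\setminus M)\cup\{m\}$.
For $S\subseteq N$ define $S/M:=S$ if $S\cap M=\emptyset$, and $S/M:=(S\setminus M)\cup\{m\}$ otherwise.
For $u\in\calU$, denote by $u'$ its restriction to the subsets of $N'$.
By \eqref{eq:block} there is a function $h_u$ on $2^M$ such that
\begin{equation}\label{eq:split}
u(S)=u'(S/M)+h_u(S\cap M),\qquad\forall S\subseteq N.
\end{equation}
Let $M_\pm:=\{i\in M\colon\chi_i=\pm1\}$. For $x\in[0,1]^N$ and $y\in I$ define
\[ Q(x,y):=\{i\in M_+\colon x_i\ge y\}\cup\{i\in M_-\colon x_i\ge1-y\}. \]
When $y$ is uniformly distributed, $Q(x,y)$ has marginals $x_M:=(x_i)_{i\in M}$ and is nonempty with probability
\[ w(x):=\min\Bigl\{1,\ \max_{i\in M_+}x_i+\max_{i\in M_-}x_i\Bigr\}, \]
where a maximum over the empty set is $0$.
Let $x'\in[0,1]^{N'}$ agree with $x$ on $N\setminus M$ and have $x'_m=w(x)$.

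\begin{lemma}\label{le:static}
For every $u\in\calU$ and $x\in[0,1]^N$,
\[ \widehat u(x)\le\widehat{u'}(x')+\int_Ih_u(Q(x,y))\,\rmd y. \]
\end{lemma}

\begin{proof}
We first note that if $f:2^M\to\bfr$ satisfies $\chi_i\chi_j\Delta_{ij}f\ge0$ for all distinct $i,j\in M$, then
\begin{equation}\label{eq:lovasz}
\widehat f(x_M)=\int_If(Q(x,y))\,\rmd y.
\end{equation}
Indeed, the concave closure of a supermodular function at a point $\tilde x$ is the average of the function over the level sets
$\{i\colon\tilde x_i\ge y\}$, $y\in I$ (Lov\'asz, 1983).
Apply this to the supermodular function $A\mapsto f(A\,\triangle\,M_-)$, with $\tilde x_i=x_i$ on $M_+$ and $\tilde x_i=1-x_i$ on $M_-$.
For all but finitely many $y$ the level set is $Q(x,y)\,\triangle\,M_-$, and \eqref{eq:lovasz} follows.

By Lemma~\ref{le:dual} there is $p\in\bfr^{N'}$ such that $\widehat{u'}(x')=p\cdot x'+(u')^*(p)$
and $p_m$ is a convex combination of the numbers $d(B):=u'(B\cup\{m\})-u'(B)$, $B\subseteq N\setminus M$.
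By \eqref{eq:split},
\[ u(B\cup A)=u'(B)+d(B)\one_{\{A\ne\emptyset\}}+h_u(A),\qquad A\subseteq M,\ B\subseteq N\setminus M. \]
Up to an additive constant, the function $f(A):=p_m\one_{\{A\ne\emptyset\}}+h_u(A)$ is therefore a convex combination of the functions $A\mapsto u(B\cup A)$.
Since $M$ is two-sided, \eqref{eq:lovasz} applies to $f$.
For every $S\subseteq N$,
\[ u(S)\le(u')^*(p)+p(S/M)+h_u(S\cap M)=(u')^*(p)+p(S\setminus M)+f(S\cap M). \]
Taking expectations for a random set with marginals $x$ we obtain
\begin{align*}
\widehat u(x)&\le(u')^*(p)+\sum_{i\in N\setminus M}p_ix_i+\widehat f(x_M)\\
&=(u')^*(p)+p\cdot x'+\int_Ih_u(Q(x,y))\,\rmd y.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:suff}]
We use induction on $n$. For $n=1$ the plan \eqref{eq:quantile} is lossless.
Let $n\ge2$, let $M$ and $m$ be as in the definition of a nested family, and let $\rho$ be a randomized plan.
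Since $w$ is continuous and nondecreasing, $(\rho'_t)_{t\in[0,T]}$ is a randomized plan on $N'$.
By the induction hypothesis it has a version $\nu$ that is lossless for $\{u'\colon u\in\calU\}$.
Denote by $S'_t$ the set of decisions taken by time $t$ under $\nu$.

For $i\in M$ set $\theta^i(\omega,y):=\inf\{t\colon i\in Q(\rho_t(\omega),y)\}$, and set $\theta:=\min_{i\in M}\theta^i$.
By right continuity, $\{\theta^i\le t\}=\{i\in Q(\rho_t,y)\}$.
Hence $\theta$ is a mixed stopping time that is equivalent to $(w(\rho_t))_{t\in[0,T]}$, and so is $\nu^m$.
Let $Y$ be given by Lemma~\ref{le:transfer} for $\theta$ and $\tau=\nu^m$, and define
\[ \mu^i(\omega,r,r'):=\begin{cases}
\nu^i(\omega,r), & i\notin M,\\
\max\{\nu^m(\omega,r),\ \theta^i(\omega,Y(\omega,r,r'))\}, & i\in M.
\end{cases} \]
For $i\in M$, Lemma~\ref{le:transfer}(a) gives
\[ \{\mu^i\le t\}=\{\nu^m\le t\}\cap\{i\in Q(\rho_t,Y)\}\in\calF_t\otimes\calB\otimes\calB. \]
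After composition with a measure-preserving Borel map from $I$ to $I\times I$, the vector $\mu$ is a mixed plan.

By Lemma~\ref{le:transfer}(b), for almost every $\omega$ and almost every $(r,r')$ we have
\[ S_t\cap M=Q(\rho_t,Y)\quad\text{and}\quad S_t/M=S'_t,\qquad\forall t\in[0,T]. \]
Since $Y(\omega,\cdot,\cdot)$ is uniformly distributed, $\mu$ is equivalent to $\rho$.
By \eqref{eq:split} and the choice of $\nu$, the average of $u(S_t)$ over $(r,r')$ is
\[ \widehat{u'}(\rho'_t)+\int_Ih_u(Q(\rho_t,y))\,\rmd y. \]
This is at least $\widehat u(\rho_t)$ by Lemma~\ref{le:static}, and the reverse inequality holds for every equivalent plan.
\end{proof}

\subsection{Proof of Theorem \ref{th:nec}}
\label{section:necessity}

We first reduce the theorem to a finite statement.
Set $X:=\{0,\frac12,1\}^N$, $K:=2n$, $s_k:=kT/K$, and $t_k:=(s_{k-1}+s_k)/2$.
Since the filtration is rich, there are $X$-valued random variables $Z_1,\dots,Z_K$ such that $Z_k$ takes every value with positive probability,
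is independent of $\calF_{s_{k-1}}$, and is $\calF_t$-measurable for some $t<t_k$.
(Apply the definition to sufficiently many consecutive subintervals of $(s_{k-1},t_k)$.)
Define
\[ \rho^*_t:=\bigvee_{k\colon t_k\le t}Z_k, \]
where $\vee$ is the coordinatewise maximum and $\rho^*_t=0$ for $t<t_1$.

A \emph{rule} $\pi$ assigns to every $z\in X^K$ a probability distribution $\pi_z$ on chains $C_1\subseteq\dots\subseteq C_K$ of subsets of $N$,
in such a way that the law of $(C_1,\dots,C_k)$ depends only on $(z_1,\dots,z_k)$.
Every pure or mixed plan induces a rule: let $\pi_z$ be the law of $(S_{s_1},\dots,S_{s_K})$ given $(Z_1,\dots,Z_K)=z$.
This is a rule because $(Z_{k+1},\dots,Z_K)$ is independent of $\calF_{s_k}\otimes\calB$.
Call a rule \emph{exact} if, under every $\pi_z$, each $C_k$ has marginals $z_1\vee\dots\vee z_k$, and
\[ \E_{\pi_z}[u(C_K)]=\widehat u(z_1\vee\dots\vee z_K),\qquad\forall u\in\calU. \]
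Every $z$ has positive probability. Hence a mixed plan that is equivalent to $\rho^*$
and satisfies $\E[u(S_T)]=\E[\widehat u(\rho^*_T)]$ for all $u\in\calU$ induces an exact rule.
Theorem~\ref{th:nec} therefore follows from the next proposition.

\begin{proposition}\label{pr:rule}
If there is an exact rule, then $\calU$ is nested.
\end{proposition}

A \emph{history} is a sequence $h=(x^1,\dots,x^k)$ of distinct nonzero elements of $X$ with $x^1\le\dots\le x^k$.
Its length is at most $K$, and we denote its last term by $x(h)$.
Given an exact rule, let $\ell_h$ be the law of $C_k$ under $\pi_z$ for $z=(x^1,\dots,x^k,x^k,\dots,x^k)$.
An element whose marginal is the same in two terms of a random chain belongs, almost surely, to both terms or to neither.
This gives the following properties.
\begin{enumerate}
\item[(H1)] $\ell_h$ has marginals $x(h)$, and $\E_{\ell_h}[u(S)]=\widehat u(x(h))$ for every $u\in\calU$.
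\item[(H2)] If $h'$ extends $h$ by one term and $x(h')$ agrees with $x(h)$ on $J\subseteq N$,
then $S\cap J$ has the same law under $\ell_h$ and $\ell_{h'}$.
\end{enumerate}
Until the end of the proof we fix a family $(\ell_h)$ with these two properties, and use nothing else about the rule.

Set $\xi_i:=1$ if $i\in S$ and $\xi_i:=-1$ otherwise.
Let $i,j$ be distinct elements of a set $V\subseteq N$.
Say that the pair $\{i,j\}$ is \emph{locked in $V$} if there is a sign $\sigma_{ij}$ such that $\xi_i\xi_j=\sigma_{ij}$, $\ell_h$-almost surely,
for every history $h$ whose last term equals $\frac12$ on $\{i,j\}$ and $0$ on $V\setminus\{i,j\}$.
The sign does not depend on $V$, because it can be read from the one-term history that equals $\frac12$ on $\{i,j\}$ and $0$ elsewhere.
A pair that is locked in $V$ is locked in every larger set.
Say that the set $V$ is \emph{locked} if all its pairs are locked in $V$. In particular, singletons are locked.

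\begin{lemma}\label{le:lock}
If $u\in\calU$ and $\Delta_{ij}u(B)\ne0$, then $\{i,j\}$ is locked in $N\setminus B$, and $\sigma_{ij}$ is the sign of $\Delta_{ij}u(B)$.
Every link is locked.
\end{lemma}

\begin{proof}
Suppose that $x(h)$ equals $\frac12$ on $\{i,j\}$ and $0$ outside $B\cup\{i,j\}$.
Extend $h$ to $h'$ by raising all coordinates in $B$ to $1$; if they already equal $1$, set $h':=h$.
A law with marginals $x(h')$ gives some probability $a\in[0,\frac12]$ to each of $B$ and $B\cup\{i,j\}$,
and probability $\frac12-a$ to each of $B\cup\{i\}$ and $B\cup\{j\}$.
The expectation of $u$ is a constant plus $a\,\Delta_{ij}u(B)$.
By (H1), under $\ell_{h'}$ the product $\xi_i\xi_j$ equals the sign of $\Delta_{ij}u(B)$.
By (H2) the same holds under $\ell_h$.

Let $H$ be a link with $c_H(u)\ne0$, and let $i,j\in H$ be distinct.
Choose a minimal set $H'$ with $\{i,j\}\subseteq H'\subseteq H$ and $c_{H'}(u)\ne0$.
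The expansion of $u$ gives
\[ \Delta_{ij}u(N\setminus H')=\sum_{\{i,j\}\subseteq H''\subseteq H'}c_{H''}(u)=c_{H'}(u)\ne0. \]
Hence $\{i,j\}$ is locked in $H'$, and therefore in $H$.
\end{proof}

The next lemma shows that two decisions can be locked even if they do not interact, because a third decision may arrive later.

\begin{lemma}\label{le:union}
If $V$ and $W$ are locked and intersect, then $V\cup W$ is locked. Moreover,
\begin{equation}\label{eq:triangle}
\sigma_{ab}\,\sigma_{bc}\,\sigma_{ac}=1,\qquad\forall a\in V\setminus W,\ b\in V\cap W,\ c\in W\setminus V.
\end{equation}
\end{lemma}

\begin{proof}
Take $a,b,c$ as in \eqref{eq:triangle}, and suppose that $x(h)$ equals $\frac12$ on $\{a,c\}$ and $0$ on the rest of $V\cup W$.
Extend $h$ to $h'$ by raising coordinate $b$ to $\frac12$.
The nonzero coordinates of $x(h')$ in $V$ are $a$ and $b$, and those in $W$ are $b$ and $c$.
Hence under $\ell_{h'}$ we have $\xi_a\xi_b=\sigma_{ab}$ and $\xi_b\xi_c=\sigma_{bc}$, so that $\xi_a\xi_c=\sigma_{ab}\sigma_{bc}$.
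By (H2) the last equality holds under $\ell_h$ too.
Thus $\{a,c\}$ is locked in $V\cup W$ with the required sign.
Every other pair in $V\cup W$ lies in $V$ or in $W$.
\end{proof}

\begin{lemma}\label{le:minimal}
Let $M$ be minimal among the blocks with at least two elements. Then $M$ is two-sided.
\end{lemma}

\begin{proof}
If $M=\{i,j\}$, then by Lemma~\ref{le:lock} the nonzero numbers $\Delta_{ij}u(B)$ all have the same sign, and we are done.
Assume that $|M|\ge3$.
A link that overlaps a subset of $M$ intersects $M$ and does not contain $M$, so by Lemma~\ref{le:links} it is contained in $M$.
By the minimality of $M$, every proper subset of $M$ with at least two elements is overlapped by such a link.

\emph{Step 1: $M$ is locked, and so is $M\setminus\{o\}$ for some $o\in M$.}
Let $V$ be a maximal locked proper subset of $M$.
If a link $H\subseteq M$ overlapped $M\setminus V$, it would intersect $V$,
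and by Lemmas~\ref{le:lock} and~\ref{le:union} the set $V\cup H$ would be a larger locked proper subset of $M$.
Hence $M\setminus V$ is a singleton $\{o\}$.
Since $|V|\ge2$, some link $H\subseteq M$ overlaps $V$. Then $M=V\cup H$ is locked.

Define $\chi_o:=1$ and $\chi_i:=\sigma_{io}$ for $i\in M\setminus\{o\}$.
Call a pair $\{i,j\}\subseteq M$ \emph{regular} if $\sigma_{ij}=\chi_i\chi_j$.
By Lemma~\ref{le:lock} it suffices to show that all pairs are regular.

\emph{Step 2: Let $A$ be a nonempty proper subset of $M$ with the following properties.
\begin{enumerate}[(i)]
\item Every pair with one element in $A$ and one in $M\setminus A$ is regular.
\item For every $d\in M\setminus A$ there are locked sets $U,W\subseteq M$ with
$A\subseteq U$, $d\in W$, $W\cap A=\emptyset$, and $W\not\subseteq U$.
\end{enumerate}
Then every pair in $A$ is regular.}

We use induction on $|A|$, and may assume that $|A|\ge2$.
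Let $H\subseteq M$ be a link that overlaps $A$, and set $A_1:=A\cap H$ and $A_2:=A\setminus H$.
Choose $d\in H\setminus A$, sets $U$ and $W$ as in (ii), and $c\in W\setminus U$.
The set $W':=W\cup H$ is locked, because $d\in W\cap H$, and $W'\cap A=A_1$.
For $a\in A_2$ and $b\in A_1$ we have
\[ a\in U\setminus W',\qquad b\in U\cap W',\qquad c\in W'\setminus U. \]
Since $c\notin A$, the pairs $\{a,c\}$ and $\{b,c\}$ are regular.
By \eqref{eq:triangle}, so is $\{a,b\}$.
Hence $A_1$ and $A_2$ satisfy (i).

They also satisfy (ii).
For a point outside $A$, the sets that serve for $A$ serve for $A_1$ and for $A_2$.
For $A_1$ and a point $a\in A_2$, use the sets $H$ and $\{a\}$.
For $A_2$ and a point of $A_1$, use the sets $U$ and $W'$.
By the induction hypothesis all pairs in $A_1$ and all pairs in $A_2$ are regular, which completes Step~2.

Finally, $A=M\setminus\{o\}$ satisfies (i) by the definition of $\chi$, and it satisfies (ii) with $U=A$ and $W=\{o\}$.
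Hence all pairs in $M$ are regular.
\end{proof}

The device of refining a partition along overlapping sets is familiar from the consecutive-ones problem (Fulkerson and Gross, 1965).

\begin{proof}[Proof of Proposition \ref{pr:rule}]
We show by induction on $n$ that if some family $(\ell_h)$ satisfies (H1) and (H2), then $\calU$ is nested.
Let $n\ge2$. Since $N$ is a block, Lemma~\ref{le:minimal} gives a two-sided block $M$ with $|M|\ge2$.
Choose $m\in M$. The laws $\ell_h$ for the histories that vanish on $M\setminus\{m\}$ satisfy (H1) and (H2)
for the restriction of $\calU$ to the subsets of $(N\setminus M)\cup\{m\}$.
This restriction is nested by the induction hypothesis, and hence so is $\calU$.
\end{proof}

The characterization can also be stated by comparing mixed plans with one another, without reference to $\widehat u$.
Call a mixed plan \emph{dominant} if, for every $u\in\calU$ and every $D\in\calF_T$,
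it maximizes $\E[\one_D\,u(S_T)]$ among the mixed plans that are equivalent to the same randomized plan.

\begin{corollary}
Suppose that the filtration is rich.
Every randomized plan is equivalent to a dominant mixed plan if and only if $\calU$ is nested.
\end{corollary}

\begin{proof}
A lossless version is dominant, so one direction follows from Theorem~\ref{th:suff}.
Conversely, suppose that $\mu$ is dominant and equivalent to $\rho^*$.
Fix $u\in\calU$ and $x\in X$.
On $(I,\calB,\lambda)$ construct a random set $S$ with marginals $x$ and $\E[u(S)]=\widehat u(x)$,
and variables $Y_i$ that, given $S$, are uniform on $(0,x_i)$ if $i\in S$ and on $(x_i,1)$ otherwise.
Each $Y_i$ is uniform on $I$, so the times $\inf\{t\colon\rho^{*i}_t\ge Y_i\}$ form a mixed plan that is equivalent to $\rho^*$.
On $D=\{\rho^*_T=x\}$ its terminal set is $S$.
Hence $\mu$ satisfies $\E[\one_D\,u(S_T)]\ge P(D)\,\widehat u(x)$.
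Summing over $x$ gives $\E[u(S_T)]\ge\E[\widehat u(\rho^*_T)]$ for every $u\in\calU$, and $\calU$ is nested by Theorem~\ref{th:nec}.
\end{proof}

\begin{remark}
If $M$ is a block, $i,j\in M$ are distinct, and $l\notin M$, then $\Delta_{il}u(\{j\})=0$.
Therefore, when none of the numbers $\Delta_{ij}u(B)$ vanishes, $u$ is nested if and only if $N$ is two-sided.
The other nested interactions come from exact redundancies, such as several ways of entering the same market.
\end{remark}

\section{Equivalence and Stopping Problems}
\label{section:problems}

A \emph{multiple stopping problem} is given by an interaction $u$ and by bounded jointly measurable processes $R^i=(R^i_t)_{t\in[0,T]}$, $i\in N$.
We set $R^i_\infty:=0$. Its \emph{value} is the supremum over pure plans
\[ v(R,u):=\sup_\tau\E\Bigl[\sum_{i\in N}R^i_{\tau^i}+u(S_T)\Bigr]. \]
By Fubini's Theorem, mixed plans give the same supremum.
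The \emph{relaxed value} is the supremum over randomized plans
\begin{equation}\label{eq:relaxed}
\widehat v(R,u):=\sup_\rho\E\Bigl[\sum_{i\in N}\int_{[0,T]}R^i_t\,\rmd\rho^i_t+\widehat u(\rho_T)\Bigr].
\end{equation}
This is a concave singular control problem, and $v(R,u)\le\widehat v(R,u)$.

For every $u$, standard duality arguments give two other expressions for the relaxed value.
In the first, decision $i$ is delegated to an agent who receives a price $p_i$ at time $T$ if he has stopped.
The value of his single stopping problem is
\[ v_i(p_i):=\sup_\tau\E\bigl[(R^i_\tau+p_i)\one_{\{\tau\le T\}}\bigr]. \]
The second extends the dual formula of Rogers (2002) and Haugh and Kogan (2004).
It is an information relaxation in the sense of Brown, Smith, and Sun (2010).

\begin{proposition}\label{pr:duals}
For every multiple stopping problem,
\begin{equation}\label{eq:prices}
\widehat v(R,u)=\min_p\Bigl(\E[u^*(p)]+\sum_{i\in N}v_i(p_i)\Bigr),
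\end{equation}
where $p$ ranges over the bounded $\calF_T$-measurable random vectors.
If the processes $R^i$ are adapted and c\`adl\`ag, then also
\begin{equation}\label{eq:martingales}
\widehat v(R,u)=\min_{(L^i)_{i\in N}}\E\Bigl[\max_{S\subseteq N}\Bigl(u(S)+\sum_{i\in S}\sup_{t\in[0,T]}(R^i_t+L^i_t-L^i_T)\Bigr)\Bigr],
\end{equation}
where each $L^i$ ranges over the c\`adl\`ag martingales.
\end{proposition}

\begin{proof}
Set
\[ \Phi(\rho,p):=\E\Bigl[\sum_i\int_{[0,T]}R^i_t\,\rmd\rho^i_t+p\cdot\rho_T+u^*(p)\Bigr]. \]
By \eqref{eq:quantile}, $\sup_\rho\Phi(\rho,p)$ is the expression minimized in \eqref{eq:prices}.
By Lemma~\ref{le:dual} it is at least $\widehat v(R,u)$.
Let $\mathcal P$ be the set of $\calF_T$-measurable vectors with values in the box of that lemma.
A minimizer in the lemma can be chosen as a Borel function of $x$, so $\widehat v(R,u)=\sup_\rho\min_{p\in\mathcal P}\Phi(\rho,p)$.
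The set $\mathcal P$ is convex and weakly compact in $L^2$.
The function $\Phi$ is affine in $\rho$, and it is convex and weakly lower semicontinuous in $p$.
Under these conditions the minimax theorem of Fan (1953) allows us to exchange the supremum and the minimum, and \eqref{eq:prices} follows.

Given martingales $(L^i)$, denote by $G_i$ the supremum over $t$ in \eqref{eq:martingales}, so that the expression to be minimized is $\E[u^*(-G)]$.
By \eqref{eq:quantile} and optional sampling, $\E\int_{[0,T]}(L^i_t-L^i_T)\,\rmd\rho^i_t=0$ for every randomized plan $\rho$.
The payoff of $\rho$ in \eqref{eq:relaxed} is therefore at most $\E[G\cdot\rho_T+\widehat u(\rho_T)]\le\E[u^*(-G)]$.

For the reverse inequality, let $p$ attain the minimum in \eqref{eq:prices}, and let $p_{i,t}$ be a c\`adl\`ag version of $\E[p_i\mid\calF_t]$.
Then $v_i(p_i)$ is the value of the problem of stopping, by time $T$, the bounded c\`adl\`ag process
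that equals $R^i_t+p_{i,t}$ for $t<T$ and $(R^i_T+p_i)^+$ at $T$.
The Doob--Meyer decomposition of its Snell envelope gives a c\`adl\`ag martingale $W^i$ that dominates this process and satisfies $\E[W^i_T]=v_i(p_i)$.
For $L^i_t:=p_{i,t}-W^i_t$ we get $G_i\le W^i_T-p_i$.
Since $W^i_T\ge0$, it follows that $u^*(-G)\le u^*(p)+\sum_iW^i_T$.
The expectation of the right-hand side is $\widehat v(R,u)$.
\end{proof}

The next theorem determines when these formulas solve the original problem.

\begin{theorem}\label{th:value}
If $u$ is nested, then $v(R,u)=\widehat v(R,u)$ for every $R$.
The value is then given by \eqref{eq:relaxed} and \eqref{eq:prices} and, for adapted c\`adl\`ag $R$, by \eqref{eq:martingales}.
If $u$ is not nested and the filtration is rich, then there are bounded continuous adapted processes $R^i$ with $v(R,u)<\widehat v(R,u)$.
\end{theorem}

\begin{proof}
A lossless version of $\rho$ has the same payoff as $\rho$, so the first claim follows from Theorem~\ref{th:suff} and Proposition~\ref{pr:duals}.

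For the second claim we use the notation of Section~\ref{section:necessity}, with $\calU=\{u\}$.
For a rule $\pi$, let $a(\pi)$ be the vector of the probabilities $\pi_z(i\in C_k\setminus C_{k-1})$, where $C_0:=\emptyset$.
It is indexed by $i$, $k$, and $(z_1,\dots,z_k)$.
Let
\[ b(\pi):=\sum_{z\in X^K}P\bigl((Z_1,\dots,Z_K)=z\bigr)\,\E_{\pi_z}[u(C_K)]. \]
Let $a^*$ be the vector, indexed in the same way, of the jumps of $\rho^{*i}$ at $t_k$, and let $b^*:=\E[\widehat u(\rho^*_T)]$.
A rule with $a(\pi)=a^*$ and $b(\pi)\ge b^*$ would be exact, so by Proposition~\ref{pr:rule} there is none.
The rules form a polytope, and $a$ and $b$ are linear.
Hence the point $(a^*,b^*)$ can be strictly separated from the closed convex set of the pairs $(a(\pi),c)$ with $\pi$ a rule and $c\le b(\pi)$:
there are a vector $\alpha$ and a number $\beta\ge0$ such that
\begin{equation}\label{eq:separate}
\max_\pi\bigl(\alpha\cdot a(\pi)+\beta\,b(\pi)\bigr)<\alpha\cdot a^*+\beta\,b^*.
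\end{equation}
The inequality survives a small increase of $\beta$, so after rescaling we may take $\beta=1$.

On the event $\{Z_1=z_1,\dots,Z_k=z_k\}$, let $\eta^i_k$ be the corresponding coordinate of $\alpha$ divided by the probability of this event.
Let $c_0$ be a bound on all $|\eta^i_k|$.
Let $\varphi_k:[0,T]\to[0,1]$ be continuous, with $\varphi_k(t_k)=1$,
and supported in a subinterval of $(s_{k-1},s_k)$ throughout which $Z_k$ is $\calF_t$-measurable. Define
\[ R^i_t:=-c_0+\sum_{k=1}^K\varphi_k(t)\,(c_0+\eta^i_k). \]
These processes are bounded, continuous, and adapted.
We have $R^i_t\le\eta^i_1$ on $[0,s_1]$ and $R^i_t\le\eta^i_k$ on $(s_{k-1},s_k]$.
The payoff of a pure plan that induces the rule $\pi$ is therefore at most $\alpha\cdot a(\pi)+b(\pi)$.
Since $R^i_{t_k}=\eta^i_k$, the payoff of $\rho^*$ is $\alpha\cdot a^*+b^*$.
The claim follows from \eqref{eq:separate}.
\end{proof}

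\section{Game Equivalence}
\label{section:games}

We now consider two players who play several stopping games against each other in parallel,
as do two firms that compete in several markets and have economies or diseconomies of scope.
Player $j\in\{1,2\}$ has a finite set $N_j$ of decisions, where $N_1$ and $N_2$ are disjoint, and a family $\calU_j$ of interactions on $N_j$.
His plans are adapted to a filtration that satisfies the usual conditions, and the two filtrations may differ.
The players do not observe each other's decisions, and their lotteries are independent.

When the decisions are taken at the times $(\tau^i)_{i\in N_1\cup N_2}$, Player $j$ receives
\begin{equation}\label{eq:game}
\sum_{i\in N_1,\,l\in N_2}G_j^{il}(\omega,\tau^i,\tau^l)+\int_{[0,T]}u_{j,t}(\omega,S_t\cap N_j)\,m_j(\rmd t).
\end{equation}
Here $m_j$ is a finite nonnegative measure, the functions $G^{il}_j$ and $u_j$ are bounded and jointly measurable,
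and $u_{j,t}(\omega,\cdot)\in\calU_j$ for all $\omega$ and $t$.
An ordinary stopping game between the decisions $i$ and $l$ corresponds to a function $G^{il}_j$
that depends only on $\omega$, on the earlier of the two times, and on who stops then.

For mixed plans, the payoff $\gamma_j(\mu_1,\mu_2)$ is the expectation of \eqref{eq:game}.
For randomized plans, the payoff $\widehat\gamma_j(\rho_1,\rho_2)$ is defined as in \eqref{eq:relaxed}.
That is, before taking the expectation we integrate $G^{il}_j$ against $\rmd\rho^i_1\otimes\rmd\rho^l_2$, with the missing mass of each factor placed at $\infty$,
and we replace the integrand of the second term by $\widehat u_{j,t}(\omega,\rho_{j,t})$.
For $\ep\ge0$, a pair of plans of one type is an \emph{$\ep$-equilibrium} if neither player gains more than $\ep$ by switching to another plan of that type.

\begin{theorem}
Suppose that $\calU_1$ and $\calU_2$ are nested.
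\begin{enumerate}[(a)]
\item For every $\ep$-equilibrium in randomized plans there is an $\ep$-equilibrium in equivalent mixed plans with the same payoffs.
\item For every $0$-equilibrium in mixed plans, the equivalent randomized plans form a $0$-equilibrium with the same payoffs.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu_j$ be equivalent to $\rho_j$ for $j=1,2$.
Since the lotteries are independent, the first term of \eqref{eq:game} contributes the same amount to $\gamma_j$ and to $\widehat\gamma_j$. Hence
\begin{equation}\label{eq:compare}
\gamma_1(\mu_1,\mu_2)\le\widehat\gamma_1(\rho_1,\rho_2),
\end{equation}
and by \eqref{eq:lossless} equality holds if $\mu_1$ is a lossless version of $\rho_1$.
By Theorem~\ref{th:suff} it follows that
\begin{equation}\label{eq:best}
\sup_\mu\gamma_1(\mu,\mu_2)=\sup_\rho\widehat\gamma_1(\rho,\rho_2).
\end{equation}
The same statements hold for Player~2.
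To obtain (a), take lossless versions of both plans and apply \eqref{eq:best}.
In (b), the left-hand side of \eqref{eq:compare} equals the left-hand side of \eqref{eq:best},
so the four quantities in \eqref{eq:compare} and \eqref{eq:best} coincide.
\end{proof}

The lossless version that is used in (a) depends only on the player's own randomized plan and on his family $\calU_j$.
As in Kuhn's Theorem, one conversion serves against every plan of the opponent.
If Player~1 has a rich filtration and a terminal interaction $u$ that is not nested,
then by Theorem~\ref{th:value} statement (a) fails for some rewards and all small $\ep>0$,
even when the decisions of Player~2 have no effect on the payoffs.

\begin{thebibliography}{99}

\bibitem{Aumann} Aumann, R.J. (1964). Mixed and behavior strategies in infinite extensive games.
In \emph{Advances in Game Theory}, Annals of Mathematics Studies 52, 627--650.

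\bibitem{BC} Baxter, J.R. and Chacon, R.V. (1977). Compactness of stopping times.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 40, 169--181.

\bibitem{BSS} Brown, D.B., Smith, J.E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs.
\emph{Operations Research} 58, 785--801.

\bibitem{BNW} Buchbinder, N., Naor, J., and Wajc, D. (2021).
Lossless online rounding for online bipartite matching (despite its impossibility). arXiv:2106.04863.

\bibitem{DTW} Dalang, R.C., Trotter, L.E., and de Werra, D. (1988). On randomized stopping points and perfect graphs.
\emph{Journal of Combinatorial Theory, Series B} 45, 320--344.

\bibitem{DK} Davis, M.H.A. and Karatzas, I. (1994). A deterministic approach to optimal stopping.
In \emph{Probability, Statistics and Optimisation}, Wiley, 455--466.

\bibitem{DJK} Devanur, N.R., Jain, K., and Kleinberg, R.D. (2013).
Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{Proceedings of SODA 2013}, 101--107.

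\bibitem{Fan} Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.

\bibitem{FG} Fulkerson, D.R. and Gross, O.A. (1965). Incidence matrices and interval graphs.
\emph{Pacific Journal of Mathematics} 15, 835--855.

\bibitem{HK} Haugh, M.B. and Kogan, L. (2004). Pricing American options: a duality approach.
\emph{Operations Research} 52, 258--270.

\bibitem{JS} Jacod, J. and Shiryaev, A.N. (2003). \emph{Limit Theorems for Stochastic Processes}, second edition. Springer.

\bibitem{KS} Karatzas, I. and Shreve, S.E. (1984).
Connections between optimal stopping and singular stochastic control I. Monotone follower problems.
\emph{SIAM Journal on Control and Optimization} 22, 856--877.

\bibitem{KC} Kelso, A.S. and Crawford, V.P. (1982). Job matching, coalition formation, and gross substitutes.
\emph{Econometrica} 50, 1483--1504.

\bibitem{KQR} Kobylanski, M., Quenez, M.-C., and Rouy-Mironescu, E. (2011). Optimal multiple stopping time problem.
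\emph{Annals of Applied Probability} 21, 1365--1399.

\bibitem{Kuhn} Kuhn, H.W. (1953). Extensive games and the problem of information.
In \emph{Contributions to the Theory of Games II}, Annals of Mathematics Studies 28, 193--216.

\bibitem{Lovasz} Lov\'asz, L. (1983). Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, Springer, 235--257.

\bibitem{MW} Milans, K.G. and Wigal, M.C. (2017). Online coloring a token graph. arXiv:1712.08699.

\bibitem{Rogers} Rogers, L.C.G. (2002). Monte Carlo valuation of American options. \emph{Mathematical Finance} 12, 271--286.

\bibitem{SS} Shmaya, E. and Solan, E. (2014). Equivalence between random stopping times in continuous time. arXiv:1403.7886.

\bibitem{STV} Solan, E., Tsirelson, B., and Vieille, N. (2012).
Random stopping times in stopping problems and stopping games. arXiv:1211.5802.

\bibitem{TV} Touzi, N. and Vieille, N. (2002). Continuous-time Dynkin games with mixed strategies.
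\emph{SIAM Journal on Control and Optimization} 41, 1073--1088.

\end{thebibliography}

\end{document}
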